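# Perfect Simulation With Dyadic Block Lengths: A Short Proof of Huber's Tail Bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Huber showed that an interruptible perfect sampler, or Coupling From the Past (CFTP) with a consistent coalescence test, can be run so that it rarely takes more than $k\mu$ steps. Here $\mu<\infty$ is the mean running time of the original sampler, or for CFTP the mean time needed to detect coalescence. The harder half of his theorem bounds this probability by $4\exp(-0.186k^{\ln 2/\ln 3})$ when $\mu$ is unknown. This article proves the whole theorem, and replaces the recursive construction and analysis in that half by two sums. The block lengths are negative powers of the dyadic rationals, for which the expected number of successful blocks has a closed form. The same calculation gives an explicit bound for every exponent in $(0,1)$.

**Keywords:** perfect simulation; coupling from the past; restarts; tail bounds

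## 1. RUNNING TIMES IN PERFECT SIMULATION

A perfect simulation algorithm returns an exact draw from a target distribution $\pi$ after a random number of steps. For a user with a limited budget, the tail of that number matters as much as its mean. Huber [3] showed that two large classes of these algorithms can be arranged to have tails that are small uniformly over all problems. The purpose of this article is to give a simpler proof.

The two classes are interruptible samplers and the Coupling From the Past (CFTP) protocol of Propp and Wilson [5]. They are defined in Sections 2 and 4. Each comes with a basic time $\tau\in\{1,2,\ldots\}$. For an interruptible sampler, $\tau$ is the length of one uninterrupted run. For CFTP, it is the least number of steps into the past from which coalescence is detected.

The algorithm will be run in blocks, and $R$ will denote the total number of steps used. As in [3], the bookkeeping needed to choose block lengths is not counted. The statement of [3, Theorem 1.1] writes $T$ for both $\tau$ and $R$. They are kept apart here, as they are in the lemmas that prove that theorem.

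**Theorem 1.1.** *Take an interruptible perfect sampler, or CFTP with a consistent coalescence test, and suppose $\mu=\mathbf E[\tau]<\infty$. Given the value of $\mu$, the algorithm can be run so that its output has distribution $\pi$ and, for all $k\ge0$,*

$$\mathbf P(R>k\mu)\le 2\exp(-k(\ln 2)/4). \tag{1.1}$$

*For any chosen $\gamma\in(0,1)$, it can be run without knowledge of $\mu$ so that its output has distribution $\pi$ and, for all $k\ge0$,*

$$\mathbf P(R>k\mu)\le \exp(1-c_\gamma k^\gamma),\qquad c_\gamma:=\frac12\left(\frac{1-\gamma}{1+\gamma}\right)^{\gamma}. \tag{1.2}$$

At $\gamma=\ln2/\ln3$ the constant is $c_\gamma\approx0.1958>0.186$. Since $e<4$, (1.2) then implies

$$\mathbf P(R>k\mu)\le 4\exp(-0.186k^{\ln 2/\ln 3}). \tag{1.3}$$

Inequalities (1.1) and (1.3) together are Huber's theorem.

The proof of (1.1) below is the standard one, also used in [3]. The simplification is in (1.3). Huber builds a three-part recursive block structure, solves a recurrence for its failure probability, and treats three cases according to where $k$ lies among the powers of 3. He then passes from the median to the mean, and converts the recursion into a base 3 digit rule for use in CFTP. None of these steps is needed here. The blocks are listed explicitly, one sum bounds their cost, and a second sum counts their expected successes.

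Restarting a randomized algorithm to reduce its tail goes back to Alt, Guibas, Mehlhorn, Karp, and Wigderson [1]. Luby, Sinclair, and Zuckerman [4] gave a universal restart sequence whose expected time is optimal up to a logarithmic factor. Apart from [3], the closest work is the "wide search" of Ashur and Har-Peled [2, Section 3.2 and Appendix A]. It interleaves copies of an algorithm at decreasing speeds, and a further doubling construction turns it into a restart scheme at the loss of a constant factor. With speeds $i^{-1/\gamma}$, their Lemma A.3 gives a tail of the shape (1.2) for Las Vegas algorithms, with unspecified constants.

The blocks used here have that same power-law profile. Indexing them by dyadic rationals, grouped by denominator as in van der Corput's sequence [7], makes each profile part of the next. No interleaving or conversion is then required, and the schedule applies directly to CFTP. The negative moment $\mathbf E[\tau^{-\gamma}]$ that appears in the proof was used by Scaman [6] to bound expected running times under restarts.

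Section 2 states the one inequality that is needed about blocks, and deals with a known mean. Section 3 deals with an unknown mean. Section 4 checks that CFTP obeys the same inequality, which completes the proof. Section 5 records the consequence for users who abort long runs.

## 2. INTERRUPTIBLE SAMPLING IN BLOCKS

**Definition.** A perfect sampler is *interruptible* if the conditional distribution of its output, given its running time $\tau$, is $\pi$.

A *schedule* is a deterministic sequence of real numbers $\ell_1,\ell_2,\ldots\ge1$, called block lengths. Block $j$ is allowed $\lfloor\ell_j\rfloor$ steps. Because $\tau$ is an integer, the events $\{\tau\le\lfloor\ell_j\rfloor\}$ and $\{\tau\le\ell_j\}$ coincide, so the rounding loses nothing.

```
BLOCKED_ALG
Input: schedule ℓ_1, ℓ_2, ...    Output: Y
1)  For j = 1, 2, ...
2)     Start the sampler afresh, and allow it ⌊ℓ_j⌋ steps
3)     If it finishes, let Y be its output and stop
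```

Set

$$B_n:=2(\ell_1+\cdots+\ell_{n-1})+\ell_n .$$

The factor 2 is unnecessary for interruptible samplers. It is included so that the same estimates will cover CFTP.

**Lemma 2.1.** *For every schedule, the running time of* **BLOCKED_ALG** *satisfies*

$$\mathbf P(R>B_n)\le\prod_{j=1}^n\mathbf P(\tau>\ell_j)\qquad\text{for all } n\ge1. \tag{2.1}$$

*If $R<\infty$ almost surely, then the output has distribution $\pi$ conditionally on $R$.*

*Proof.* Let $(X_j,\tau_j)$ be the output and running time that run $j$ would have if it were never cut off. These pairs are independent. If $\tau_j\le\ell_j$ for some $j\le n$, then $R\le\ell_1+\cdots+\ell_n\le B_n$. This gives (2.1).

Both $N=\min\{j:\tau_j\le\ell_j\}$ and $R$ are functions of the sequence $(\tau_j)$. Given that sequence, every $X_j$ has distribution $\pi$, and hence so does the output $X_N$. ∎

When $\mu$ is known, equal blocks suffice.

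**Lemma 2.2.** *If $R$ satisfies (2.1) for the schedule $\ell_j=2\mu$, then (1.1) holds.*

*Proof.* The bound is trivial for $k<4$. Otherwise let $n=\lfloor k/4\rfloor$, so that $B_n\le4n\mu\le k\mu$. By Markov's inequality each factor in (2.1) is at most $1/2$. Hence $\mathbf P(R>k\mu)\le2^{-n}\le2\cdot2^{-k/4}$. ∎

## 3. DYADIC METHOD FOR AN UNKNOWN MEAN

List the dyadic rationals of $(0,1]$ in lowest terms by increasing denominator, and in decreasing order within each denominator:

$$x_1,x_2,\ldots\;=\;1,\ \ \tfrac12,\ \ \tfrac34,\tfrac14,\ \ \tfrac78,\tfrac58,\tfrac38,\tfrac18,\ \ \ldots$$

**Definition.** For $\gamma\in(0,1)$, the *dyadic schedule* is $\ell_j=x_j^{-1/\gamma}$.

**Example 1.** For $\gamma=\ln2/\ln3$, the first eight blocks are allowed $1,3,1,9,1,2,4,27$ steps.

Only one property of the list is used. *When $n$ is a power of 2, its first $n$ terms are $1/n,2/n,\ldots,n/n$ in some order, with $1/n$ last.*

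**Lemma 3.1.** *If $R$ satisfies (2.1) for the dyadic schedule, then for all $t\ge0$,*

$$\mathbf P(R>t)\le\exp\left(1-c_\gamma t^\gamma\,\mathbf E[\tau^{-\gamma}]\right). \tag{3.1}$$

*If also $\mu<\infty$, then (1.2) holds.*

*Proof.* Put $C=(1+\gamma)/(1-\gamma)$, and let $n\in\{1,2,4,\ldots\}$. The first $n$ block lengths are $(n/i)^{1/\gamma}$ for $1\le i\le n$, with $i=1$ last. Therefore

$$B_n=n^{1/\gamma}\Big(1+2\sum_{i=2}^n i^{-1/\gamma}\Big)\le n^{1/\gamma}\Big(1+2\int_1^\infty x^{-1/\gamma}\,\mathrm dx\Big)=Cn^{1/\gamma}. \tag{3.2}$$

Next, $\tau\le(n/i)^{1/\gamma}$ exactly when $i\le n\tau^{-\gamma}$, and $n\tau^{-\gamma}\le n$ because $\tau\ge1$. So the success probabilities of these blocks add up to

$$\sum_{j=1}^n\mathbf P(\tau\le\ell_j)=\sum_{i=1}^n\mathbf P(i\le n\tau^{-\gamma})=\mathbf E\lfloor n\tau^{-\gamma}\rfloor\ge n\mathbf E[\tau^{-\gamma}]-1. \tag{3.3}$$

Apply $1-u\le e^{-u}$ to each factor of (2.1). With (3.2) and (3.3), this gives

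$$\mathbf P(R>Cn^{1/\gamma})\le\exp\left(1-n\mathbf E[\tau^{-\gamma}]\right). \tag{3.4}$$

For $t\ge C$, let $n$ be the largest power of 2 with $Cn^{1/\gamma}\le t$. Then $n>\frac12(t/C)^\gamma=c_\gamma t^\gamma$, and (3.1) follows from (3.4). For $t<C$, the right side of (3.1) exceeds 1.

Finally, Jensen's inequality gives $\mathbf E[\tau^{-\gamma}]\ge\mu^{-\gamma}$, so taking $t=k\mu$ yields (1.2). ∎

**Remark.** Inequality (3.1) does not require a finite mean. If $\mathbf P(\tau\le m)\ge q>0$, then $\mathbf E[\tau^{-\gamma}]\ge qm^{-\gamma}$, and so $\mathbf P(R>km)\le\exp(1-qc_\gamma k^\gamma)$. One schedule therefore serves for all quantiles of $\tau$.

**Remark.** Huber [3, Section 4.1] outlines how other exponents in $(0,1)$ can be reached by changing his recursion. Here the exponent is a parameter of the proof. For instance, $\gamma=2/3$ gives $C=5$ and the bound $\exp(1-k^{2/3}/6)$.

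## 4. COUPLING FROM THE PAST

The output of CFTP can depend on its running time, so failed blocks cannot be thrown away. They are kept and traversed a second time, which accounts for the factor 2 in $B_n$.

The setting is that of [3, Section 5]. Let $\phi:\Omega\times[0,1]\to\Omega$ be an update function for a Markov chain with stationary distribution $\pi$, and let $U_{-1},U_{-2},\ldots$ be independent uniforms on $[0,1]$. For $a\le b\le0$, write $F_a^b$ for the random map that applies $\phi(\cdot,U_a),\ldots,\phi(\cdot,U_{b-1})$ in that order. When $a=b$ this is the identity.

A *coalescence test* $\mathbf{CC}$ takes a length $b-a$ and the uniforms $U_a,\ldots,U_{b-1}$, and returns either a state or the failure symbol $\perp$. It may return the state $y$ only if $F_a^b(\Omega)=\{y\}$. Testing an interval of length $m$ counts as $m$ steps, as does moving one state across it. The basic time is

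$$\tau=\inf\{m\ge1:\mathbf{CC}(m,U_{-m},\ldots,U_{-1})\ne\perp\}.$$

**Definition.** The test is *consistent* if $\mathbf{CC}(m,U_{-m},\ldots,U_{-1})$ returns a state whenever $m\ge\tau$.

A consistent test applied to $m$ independent uniforms thus fails with probability $\mathbf P(\tau>m)$. Consistency is the hypothesis of [3, Lemma 5.3], and the fixed length argument of [3, Lemma 5.1] relies on it implicitly.

```
BLOCKED_CFTP
Input: schedule ℓ_1, ℓ_2, ...    Output: Y
1)  Let j ← 0, a ← 0
2)  Repeat
3)     Let j ← j + 1, b ← a, a ← b − ⌊ℓ_j⌋
4)     Let Y ← CC(b − a, U_a, ..., U_{b−1})
5)  Until Y ≠ ⊥
6)  Let Y ← F_b^0(Y), reusing the uniforms already drawn
```

**Lemma 4.1.** *For a consistent test and any schedule, the running time of* **BLOCKED_CFTP** *satisfies (2.1). If $R<\infty$ almost surely, then the output has distribution $\pi$.*

*Proof.* Let $s_n=\sum_{j\le n}\lfloor\ell_j\rfloor$, and let $N$ be the index of the first successful block. Different blocks use disjoint sets of uniforms, so

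$$\mathbf P(N>n)=\prod_{j=1}^n\mathbf P(\tau>\ell_j).$$

The loop takes $s_N$ steps and line 6) takes $s_{N-1}$. On $\{N\le n\}$, therefore, $R\le s_n+s_{n-1}\le B_n$. This proves (2.1).

Exactness follows by the argument of Propp and Wilson [5] (see also [8, Section 2]). Let $Z\sim\pi$ be independent of the uniforms. By stationarity, $F_{-s_n}^0(Z)\sim\pi$. On $\{N\le n\}$ this state equals the output $Y$, because block $N$ sends every state to the one returned by the test. Hence for every measurable $A$,

$$|\mathbf P(Y\in A)-\pi(A)|\le\mathbf P(N>n).$$

If $R<\infty$ almost surely, the right side tends to 0 as $n\to\infty$. ∎

*Proof of Theorem 1.1.* By Lemmas 2.1 and 4.1, both kinds of algorithm satisfy (2.1) for every schedule. Lemma 2.2 gives (1.1). Lemma 3.1 gives (1.2), using a schedule that depends only on $\gamma$. Either bound forces $R<\infty$ almost surely, so the output has distribution $\pi$. ∎

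## 5. BIAS FROM INTERRUPTION

By Lemma 2.1, an interruptible sampler remains interruptible under either schedule. With CFTP, a user who discards every run longer than $t$ steps receives a draw from the law $\pi_t$ of $Y$ given $R\le t$, provided this event has positive probability. Since $\pi$ is a mixture that gives $\pi_t$ the weight $\mathbf P(R\le t)$, the total variation distance between the two is at most $\mathbf P(R>t)$. With a consistent test and the dyadic schedule, a budget of $k\mu$ steps therefore causes a bias of at most $\exp(1-c_\gamma k^\gamma)$.

## REFERENCES

[1] H. Alt, L. Guibas, K. Mehlhorn, R. Karp, and A. Wigderson, A method for obtaining randomized algorithms with small tail probabilities, Algorithmica 16 (1996), 543–547.

[2] S. Ashur and S. Har-Peled, Quickly avoiding a random catastrophe, arXiv:2503.04633, 2025.

[3] M. Huber, Perfect simulation with exponential tails on the running time, Random Structures Algorithms 33 (2008), 29–43.

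[4] M. Luby, A. Sinclair, and D. Zuckerman, Optimal speedup of Las Vegas algorithms, Inform Process Lett 47 (1993), 173–180.

[5] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Structures Algorithms 9 (1996), 223–252.

[6] K. Scaman, Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities, arXiv:2304.11017, 2023.

[7] J. G. van der Corput, Verteilungsfunktionen I, Proc Akad Wet Amsterdam 38 (1935), 813–821.

[8] D. B. Wilson, How to couple from the past using a read-once source of randomness, Random Structures Algorithms 16 (2000), 85–113.
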